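# DUALITY IN THE CALCULUS OF VARIATIONS AND THE SHAPE OF THE DOMAIN

Claude

*Autonomous unpublished manuscript*

The problem of minimizing a convex integral of the gradient, over smooth vector-valued maps with given boundary values, has a dual posed over smooth divergence-free fields. This paper determines on which domains the two extrema always agree, among the bounded domains in $R^d$, $d\ge3$, with real-analytic boundary. Let the integrand be required to lie between a $p$th and a $q$th power, $1<p\le q<\infty$, and let the number of components be arbitrary. When $1/p-1/q\le 1/(d-1)$, a known approximation theorem rules out a duality gap. For every other pair of exponents, gaps are ruled out if and only if the closure of the domain is star-shaped. The same characterization holds for the Lavrentiev phenomenon.

Let $\Omega$ be a bounded domain in $R^d$, $d\geq 3$, and let $u_0:R^d\to R^m$ be smooth. Let $W$ be a convex function on the $m\times d$ matrices which is *of class* $(p,q)$, meaning that $1<p\le q<\infty$ and

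$$C^{-1}|\xi|^p-C\le W(\xi)\le C(1+|\xi|^q)\tag{1.1}$$

for some $C$. We study the program

$$\text{minimize } I(u)=\int_\Omega W(Du)\quad\text{over } u\in u_0+C_c^\infty(\Omega;R^m),\tag{P}$$

together with its dual

$$\text{maximize } \int_\Omega \big(\sigma:Du_0-W^*(\sigma)\big)\quad\text{over }\sigma\in C^\infty(\bar\Omega;R^{m\times d}),\ \operatorname{div}\sigma=0 .\tag{P*}$$

Rockafellar [10] introduced a linear transformation $A$ into Fenchel's model problem, and suggested that one might take for $A$ a differential operator. The pair above is the simplest instance. He also showed that a gap between finite extrema occurs exactly in the programs he called abnormal, and he regarded these as very peculiar. Here the coefficients are constant, the integrand is finite and the data are smooth. We ask when a gap can nevertheless occur.

The answer, for domains with real-analytic boundary, is Theorem 4. *The extrema in* (P) *and* (P\*) *agree for every $m$, every $W$ of class $(p,q)$ and every $u_0$, if and only if $\bar\Omega$ is star-shaped or*

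$$\frac1p-\frac1q\le\frac1{d-1}.\tag{1.2}$$

In all remaining cases a gap is produced by a real-analytic, strictly convex $W$ and a quadratic polynomial $u_0$. This happens, for example, on a spherical shell.

We shall see in § 2 that a duality gap is the same thing as the Lavrentiev phenomenon [8]: the minimum of $I$ over Sobolev maps lies below its infimum over smooth ones. For integrands $W(x,Du)$ there are well-known examples, due to Zhikov [14] and to Esposito, Leonetti and Mingione [5] among others. They rely on the dependence on $x$. Without that dependence there is no gap when $m=1$; see Ekeland and Temam [4] and, for more general Lagrangians, Bousquet [2]. For $m>1$, Koch, Ruf and Schäffner [7] proved that (1.2) excludes a gap on every Lipschitz domain. They left open whether any restriction is needed. On domains star-shaped with respect to a ball, the classical device of dilating and then mollifying makes (1.2) unnecessary. Our result says that, beyond (1.2), no other argument can reach a larger class of analytic domains than dilation does.

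The proof has a geometric half and an analytic half. In § 3 we show that an analytic domain which is not star-shaped has a "locked" point. From such a point an observer cannot move in any direction without causing some shadow to advance. The point is found by maximizing a weighted version of the visible volume, a function studied by Beer [1]. In §§ 4–6 we show that a locked point produces a gap whenever (1.2) fails, and for this a $C^2$ boundary is enough. As in Zhikov's examples, the gap comes from a singular map and a singular divergence-free field for which integration by parts fails. As in the work of Šverák and Yan [12] and of Mooney and Savin [9] on singular minimizers, the fields are built first and the convex integrand afterwards.

**2. The dual programs.** Throughout, $\Omega$ is bounded, open and connected, and lies locally on one side of its boundary, which is at least of class $C^2$. The inner unit normal is $\nu$, and $p',q'$ are the conjugate exponents. A function is smooth on $\bar\Omega$ if it is the restriction of a smooth function on $R^d$. Note that a compact real-analytic hypersurface meets each line in a finite set.

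To place (P) and (P\*) in the scheme of [10], pair $C_c^\infty(\Omega;R^m)$ with $C^\infty(\bar\Omega;R^m)$, and $C^\infty(\bar\Omega;R^{m\times d})$ with itself, by integration. Use the weak topologies, and take $A=D$, $f=0$ and $g(Y)=-\int W(Du_0+Y)$. The dual variable is then $-\sigma$.

LEMMA 1. *If $W$ is of class $(p,q)$, then*

$$\sup(\mathrm P^*)=\min\{I(u)\mid u\in u_0+W_0^{1,p}(\Omega;R^m)\}.$$

*Proof.* By (1.1) the maximand in (P\*) is finite and continuous on $L^{p'}$. It therefore has the same supremum over the closure $Z$ in $L^{p'}$ of the admissible fields. Continuity also gives duality with attainment [10, Theorems 1 and 3]. Since conjugates of these integrals are computed under the integral sign [11],

$$\sup(\mathrm P^*)=\min_{Y\in Z^\perp}\int_\Omega W(Du_0+Y).$$

Gradients of maps in $W_0^{1,p}$ belong to $Z^\perp$. Conversely, extend $Y\in Z^\perp$ by zero. It annihilates the divergence-free test fields on $R^d$, so $Y=D\varphi$. The map $\varphi$ is locally constant outside $\bar\Omega$, and we may take it to vanish near infinity. Testing each row of $Y$ with $(x-x_0)/|x-x_0|^d$ gives $\varphi(x_0)=0$ for every $x_0\notin\bar\Omega$. Hence $\varphi\in W_0^{1,p}$.

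The next theorem collects the cases which are essentially known.

THEOREM 1. *Let $\partial\Omega$ be real-analytic and $W$ of class $(p,q)$. If* (1.2) *holds, or if $\bar\Omega$ is star-shaped, then $\inf(\mathrm P)=\sup(\mathrm P^*)$.*

*Proof.* Under (1.2), the infima of $I$ over $u_0+W_0^{1,p}$ and over $u_0+C_c^\infty$ agree by [7, Theorem 2.2 and Corollary 2.4]. Lemma 1 then applies.

Let $\bar\Omega$ be star-shaped about $z$. If $y\in\bar\Omega$ and $X$ lies in the open segment $(z,y)$, then $(X,y)$ contains a point of $\Omega$. A neighborhood of $X$ therefore lies in $\bar\Omega$, so $X\in\Omega$. Thus every contraction about $z$ sends $\bar\Omega$ into $\Omega\cup\{z\}$. If $z\in\partial\Omega$, follow it by a small translation along $\nu(z)$. We obtain homotheties $h_k$, of ratio $\lambda_k$, which tend to the identity and map $\bar\Omega$ into $\Omega$.

Let $u=u_0+\varphi$ be a minimizer in Lemma 1, with $\varphi$ extended by zero. Let $M_k$ denote composition with $h_k^{-1}$ followed by a sufficiently fine mollification. Then $\varphi_k=\lambda_kM_k\varphi$ belongs to $C_c^\infty(\Omega)$, and $Du_0+D\varphi_k=M_kDu+e_k$ with $e_k\to0$ uniformly on $\Omega$. For $0<t<1$, Jensen's inequality gives

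$$W(Du_0+tD\varphi_k)\le t\,M_k\big(W(Du)\big)+(1-t)\,W\Big(Du_0+\frac{t}{1-t}e_k\Big).$$

Hence $\inf(\mathrm P)\le tI(u)+(1-t)I(u_0)$. Now let $t\to1$.

**3. Shadows and locked points.** Let $z\in\bar\Omega$. A *shadow* of $z$ is a $C^1$ hypersurface in $\Omega$, with a continuous unit normal $n$, every point $y$ of which has these properties:

(i) $[z,y]\subset\bar\Omega$, the open segment $(z,y)$ meets $\partial\Omega$, and $\nu(X)=n(y)$ at each *contact point* $X\in(z,y)\cap\partial\Omega$;

(ii) $\nu(z)\cdot(y-z)>0$ if $z\in\partial\Omega$.

Let $N(z)$ be the set of all normals $n(y)$ to shadows of $z$. Since $n(y)\perp y-z$, condition (ii) shows that $-\nu(z)\notin N(z)$ when $z\in\partial\Omega$.

An *escape direction* at $z$ is a vector $h\ne0$ such that $n\cdot h\ge0$ for all $n\in N(z)$, and also $\nu(z)\cdot h\ge0$ if $z\in\partial\Omega$. We call $z$ *locked* if it has no escape direction.

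For the rest of this section, $\partial\Omega$ is real-analytic and $\bar\Omega$ is not star-shaped. The sets below are defined from $\Omega$ by first-order formulas, so they are globally subanalytic. We use the standard dimension theory of such sets [3]. In particular, each is a finite union of connected analytic manifolds, its closure has the same dimension, and its topological boundary has dimension less than $d$. A function with such a graph is $C^1$ off a set of lower dimension.

Let $\mathcal C(z)$ be the union of the lines through $z$ which are somewhere tangent to $\partial\Omega$. By Sard's theorem, applied to the radial projection, $\dim \mathcal C(z)\le d-1$. Areas in a subanalytic family are uniformly bounded [13], so

$$\mathcal H^{d-1}(\mathcal C(z)\cap B)\le C_0r^{d-1}\tag{3.1}$$

for every $z$ and every ball $B$ of radius $r$.

Let $V(z)$ be the open set of $y\in\Omega$ which satisfy $(z,y]\subset\Omega$ and (ii). Put $S(z)=\Omega\cap\partial V(z)$. The set $V(z)$ is neither empty nor dense in $\Omega$. Hence $S(z)$ disconnects $\Omega$ and has dimension $d-1$.

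Write $T_z$ for the tangent hyperplane at $z$, with $T_z=\emptyset$ if $z\in\Omega$. A point $y\in S(z)$ is *good* if $y\notin T_z$ and $S(z)$ is an analytic hypersurface near $y$. The points of $S(z)\setminus T_z$ which are not good form a set of dimension at most $d-2$.

LEMMA 2. *The map $z\mapsto 1_{V(z)}$ is continuous from $\bar\Omega$ to $L^1$. The good points of $S(z)$ form a shadow of $z$, whose normal points into $V(z)$.*

*Proof.* Let $y\in\Omega\setminus \mathcal C(z)$, $y\ne z$. Either $[z,y]$ contains a point outside $\bar\Omega$, or it meets $\partial\Omega$ at most at $z$, and there transversally. In both cases $1_{V(z')}(y)$ is constant for $z'\in\bar\Omega$ near $z$. Dominated convergence gives the first assertion.

Let $y$ be good. Then $[z,y]\subset\bar\Omega$, condition (ii) holds, and there is a contact point. Near $y$, the set $V(z)$ contains one side of $S(z)$; let $n$ be the normal pointing to that side. If $X$ is any contact point and $\nu(X)\cdot v<0$, then $[z,y+\varepsilon v]$ leaves $\bar\Omega$ near $X$ for small $\varepsilon>0$. So $n\cdot v>0$ implies $\nu(X)\cdot v\ge0$. It follows that $\nu(X)=n$, and that the other side of $S(z)$ misses $V(z)$.

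We next compare what is gained and what is lost when $z$ moves to $z_t=z+th$, $t\downarrow0$. Call $h$ *inward* if $z\in\Omega$ or $\nu(z)\cdot h>0$.

LEMMA 3. (a) *If $y_0$ is good and $n(y_0)\cdot h_0>0$, there is $c>0$ such that $\liminf|V(z_t)\setminus V(z)|/t\ge c$ for all inward $h$ near $h_0$.*

(b) *If $\dim (S(z)\cap T_z)=d-1$ and $h=\nu(z)$, then $|V(z_t)\setminus V(z)|/t\to\infty$.*

(c) *If $h$ is inward, then $|V(z)\setminus V(z_t)|=O(t)$. If also $\dim(S(z)\cap T_z)\le d-2$, then*

$$\limsup\frac{|V(z)\setminus V(z_t)|}{t}\le C_1\sup\frac{|y-X|}{|X-z|}\,(n(y)\cdot h)_- .\tag{3.2}$$

*The supremum is over good points $y$ and their contact points $X$, and $C_1$ depends only on $\Omega$.*

*Proof.* The segment $[z_t,y-rh]$ arises from $[z,y]$ by displacing each point $(1-\theta)z+\theta y$ through

$$\big((1-\theta)t-\theta r\big)h.\tag{3.3}$$

For (a), choose $\theta_0<1$ larger than the parameters of all contact points of $y_0$. Let $y\in S(z)$ lie in a small fixed neighborhood of $y_0$, and let $0<r<(1-\theta_0)t$. Near the contact points, (3.3) is a positive multiple of $h$, so it carries points of $\bar\Omega$ into $\Omega$. Near $z$ the displaced segment lies in $\Omega$, by (ii) if $z\in\partial\Omega$. The rest of $[z,y]$ stays in a compact subset of $\Omega$. Thus $y-rh\in V(z_t)\setminus V(z)$ for small $t$, and these points fill a volume at least $ct$.

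In case (b), the set $E$ of $y\in T_z$ with $(z,y]\subset\Omega$ has positive $(d-1)$-measure, since each segment has finitely many contact points. Fix $y\in E$ and $M>0$, and let $0<r<Mt$. Then (3.3) is a positive multiple of $\nu(z)$ for small $\theta$, and is $O(t)$ for all $\theta$. Hence $y-rh\in V(z_t)\setminus V(z)$ for small $t$. By Fatou's lemma the lower limit in question is at least $M\mathcal H^{d-1}(E)$, and $M$ is arbitrary.

For (c), let $\tau(y)>0$ be the first time $t$ at which a point $y\in V(z)$ fails to belong to $V(z_t)$. Consider a point where $\tau$ is $C^1$ and $s=\tau(y)$ is small. The segment $(z_s,y)$ touches $\partial\Omega$ at some $X=(1-\theta)z_s+\theta y$, so $y\in \mathcal C(z_s)$. The earlier segments lay in $\Omega$, so $\nu(X)\cdot h\le0$. In particular $X$ stays away from $z$.

Whenever $\theta+(1-\theta)\delta|\nu(X)\cdot h|>0$, the segment from $z_{s+\varepsilon\delta}$ to $y-\varepsilon\nu(X)$ leaves $\bar\Omega$ for small $\varepsilon>0$. Hence $\tau(y-\varepsilon\nu(X))\le s+\varepsilon\delta$. Taking $\delta$ as negative as this allows, we obtain

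$$\frac1{|\nabla\tau(y)|}\le\frac{|y-X|}{|X-z_s|}\,(\nu(X)\cdot h)_- .\tag{3.4}$$

The right side is bounded. The coarea formula gives

$$|V(z)\setminus V(z_t)|\le\int_0^t\int_{\{\tau=s\}}|\nabla\tau|^{-1}\,d\mathcal H^{d-1}\,ds,$$

which is $O(t)$ by (3.1).

Let $(y_0,X_0)$ be a cluster point of the pairs $(y,X)$ as $s\to0$. If $y_0=X_0$, the right side of (3.4) tends to zero. Otherwise $X_0\in(z,y_0)$, and $y_0$ belongs to $S(z)$ or to $\mathcal C(z)\cap\partial\Omega$. The latter set has dimension at most $d-2$, since it meets each line of $\mathcal C(z)$ in a finite set.

Under the additional hypothesis, $y_0$ is therefore good unless it lies in a fixed compact set of dimension at most $d-2$. Cover that set by finitely many balls with $\sum r^{d-1}$ as small as we please. By (3.1) their contribution is negligible, and (3.2) follows.

Call $z$ *degenerate* if $\dim(S(z)\cap T_z)\le d-2$ and some $h\ne0$ satisfies $n(y)\cdot h=0$ at all good points $y$.

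LEMMA 4. *Up to null sets, there are only finitely many sets $V(z)$ with $z$ degenerate.*

*Proof.* The Gauss curvature is analytic, and it is nonzero somewhere on each component of $\partial\Omega$. Its zero set $\mathcal P$ is therefore the union of connected analytic manifolds $\Gamma_1,\dots,\Gamma_J$ of dimension $d-2$ and a set of lower dimension. Put

$$F_j=\{z'\mid \nu(X)\cdot(X-z')=0\text{ for all }X\in\Gamma_j\}.$$

This set is empty or affine. Let $\Sigma_j$ be the image of $\Gamma_j\times F_j\times R$ under $(X,z',\lambda)\mapsto z'+\lambda(X-z')$. The differential of this map takes its values in $\nu(X)^\perp$. So the closure $\Sigma$ of $\bigcup\Sigma_j$ has dimension at most $d-1$.

Let $z$ be degenerate, and let $\Gamma$ be the set of contact points of its good points. Suppose $\Gamma\setminus\mathcal P$ contained a manifold $\Gamma'$ of dimension $d-2$. Along $\Gamma'$ we have $\nu\cdot h=0$ and $\nu\cdot(X-z)=0$. Differentiating, we find that both $h$ and $X-z$ are orthogonal to the $(d-1)$-dimensional space spanned by $\nu$ and $d\nu(T_X\Gamma')$. Hence $\Gamma'$ lies on the line $z+Rh$. This is impossible, because $d-2\ge1$.

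If $\Gamma\cap\Gamma_j$ has dimension $d-2$, then $z\in F_j$ by analytic continuation. Consequently $\dim(S(z)\setminus\Sigma)\le d-2$, and $S(z)$ disconnects no component of $\Omega\setminus\Sigma$. Up to a null set, $V(z)$ is a union of some of these finitely many components.

THEOREM 2. *If $\partial\Omega$ is real-analytic and $\bar\Omega$ is not star-shaped, then $\bar\Omega$ contains a locked point.*

*Proof.* Suppose not. Fix $z'\in\bar\Omega$ and $M>0$, and let $z$ maximize

$$|V(z)|+M\,|V(z)\cap V(z')|$$

over $\bar\Omega$. In any motion of $z$, the volume gained is at most $1+M$ times the volume lost. Parts (b) and (c) of Lemma 3 thus give $\dim(S(z)\cap T_z)\le d-2$.

Let $h_0$ be an escape direction at $z$. Put $h=h_0$ if $z\in\Omega$, and $h=h_0+\varepsilon\nu(z)$ otherwise. In the first case the right side of (3.2) vanishes. In the second it is $O(\varepsilon)$, because $\nu(X)\cdot\nu(z)>0$ for $X$ near $z$. By Lemma 3(a), no good point can have $n(y)\cdot h_0>0$. So $z$ is degenerate.

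Comparison with $z'$ gives $|V(z')\setminus V(z)|\le|\Omega|/M$. Let $M\to\infty$, and read inclusions up to null sets. We conclude that every $V(z')$ is contained in a member of the finite family of Lemma 4.

Choose a maximal member $V(z)$ of that family, with $z$ degenerate, and a good point $y\in S(z)$. For small $\delta>0$, the vector $h=y-z+\delta n(y)$ is inward and $n(y)\cdot h>0$. Along some sequence $t\to0$, the sets $V(z_t)$ lie in a single member of the family. By Lemma 2 that member contains $V(z)$, so it equals $V(z)$. This contradicts Lemma 3(a).

**4. Fields which produce a gap.** We return to domains of class $C^2$. By a *system* we mean finitely many pairs $(u_i,\sigma_i)$, where $u_i\in W_0^{1,p}(\Omega)$, $\sigma_i\in L^{q'}(\Omega;R^d)$ and $\operatorname{div}\sigma_i=0$ in $\Omega$. Its *coupling* is the function of two points

$$\kappa(x,y)=\sum_i\nabla u_i(x)\cdot\sigma_i(y).$$

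Couplings add when systems are joined. Inequalities involving them are understood for $x$ and $y$ outside a fixed null set.

LEMMA 5. *Suppose a system satisfies*

$$\kappa(x,y)\le\ell(x)+\ell(y)\quad\text{for some }\ell\in L^1(\Omega),\qquad\int_\Omega\kappa(x,x)\,dx<0.\tag{4.1}$$

*Then $\inf(\mathrm P)>\sup(\mathrm P^*)$ for some real-analytic $W$ of class $(p,q)$ with positive definite Hessian, and some quadratic polynomial $u_0$.*

*Proof.* Put $A_0(x)=\max\{\kappa(x,x),-M\}$, with $M>0$ so large that $\int (A_0+2(\ell-M)_+)<0$. By Lusin's theorem there are a compact set $Z\subset\Omega$, on which all $\nabla u_i$ and $\sigma_i$ are continuous, and an $\varepsilon>0$, such that

$$\int(A_0+2B_0+\varepsilon)<0,\qquad B_0=(\ell-M)_++3M\,1_{\Omega\setminus Z}.$$

For $\lambda$ large,

$$\kappa(x,y)-\tfrac\lambda2|x-y|^2\le A_0(x)+B_0(x)+B_0(y)+\varepsilon.\tag{4.2}$$

On $Z\times Z$ this follows from uniform continuity, and elsewhere from (4.1).

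Let $Q$ be an invertible symmetric matrix with $\operatorname{tr}Q^{-1}=0$, and let $w(x)=\frac12x\cdot Qx$. Put

$$U=(u_1,u_2,\dots,w),\qquad u_0=(0,0,\dots,w).$$

Let $\sigma(y)$ have the rows $\sigma_i(y)$ and the last row $\lambda Q^{-1}y$. Then $\sigma$ is divergence-free and $\sigma(y):DU(x)=\kappa(x,y)+\lambda x\cdot y$. Set $A_1=A_0+B_0+\varepsilon+\frac\lambda2|x|^2$ and $B_1=B_0+\frac\lambda2|x|^2\ge0$. By (4.2),

$$\sigma(y):DU(x)\le A_1(x)+B_1(y),\qquad\int(A_1+B_1)<\lambda\int|x|^2=\int\sigma:Du_0.\tag{4.3}$$

For $\delta>0$ define the convex function

$$W_0(\xi)=\sup_y\{\sigma(y):\xi-B_1(y)-\delta|\sigma(y)|^{q'}\}.$$

Young's inequality gives $W_0(\zeta)\le C_\delta|\zeta|^q$ and $W_0(DU(x)+\zeta)\le A_1(x)+C_\delta|\zeta|^q$. Take a centered Gaussian probability density $\gamma$ with $C_\delta\int|\zeta|^q\gamma\le\delta$, and put

$$W=W_0*\gamma+\delta(1+|\xi|^2)^{p/2}.$$

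This function is real-analytic, has positive definite Hessian, and is of class $(p,q)$. Also $W\ge W_0$, by Jensen's inequality. Therefore

$$I(U)\le\int A_1+O(\delta),\qquad I(u)\ge\int(\sigma:Du_0-B_1)-O(\delta)$$

uniformly for $u\in u_0+C_c^\infty$. For small $\delta$, the conclusion follows from (4.3) and Lemma 1.

**5. Homogeneous kernels.** Assume from now on that (1.2) fails. We can then fix non-integers $a$ and $b$ with

$$\frac{d-1}{q}<a<\frac{d-1}{p}-1,\qquad a+b=d-1.$$

Both are positive, and

$$(a+1)p<d-1,\qquad bq'<d-1.\tag{5.1}$$

A *kernel* in $R^l$ is a finite sum $K(x,y)=\sum v_i(x)\tau_i(y)$. The scalar functions $v_i$ and the vector fields $\tau_i$ are smooth on $R^l\setminus\{0\}$ and homogeneous of degrees $-\alpha$ and $-b$, where $\alpha=l-1-b$. We require $\operatorname{div}_yK=0$. Taking the $v_i$ linearly independent, we may then assume $\operatorname{div}\tau_i=0$ for each $i$. Write $\partial K=\operatorname{div}_xK$. We shall use $l=d$, where $\alpha=a$, and $l=d-1$, where $\alpha=a-1$.

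Let $\hat x=x/|x|$ and $c=\hat x\cdot\hat y$. For a polynomial $\phi(c)$ put

$$K_\phi=|x|^{-\alpha}|y|^{-b}\big[\alpha\phi\,\hat x+\big(bc\phi-(1-c^2)\phi'\big)\hat y\big].$$

Direct differentiation shows that $K_\phi$ is a kernel, that $K_\phi(x,x)=(l-1)\phi(1)x$ when $|x|=1$, and that

$$\begin{gathered}\partial K_\phi=|x|^{-\alpha-1}|y|^{-b}(1-c^2)L\phi,\\ L\phi=-(1-c^2)\phi''+(l+1)c\phi'+(\alpha+1)b\phi.\end{gathered}\tag{5.2}$$

Let $z$ be a locked point and $\mathbb S$ the unit sphere of $R^d$. Consider the open set

$$G=\{(x,y)\in \mathbb S\times \mathbb S\mid n\cdot x>0>n\cdot y\text{ for some }n\in N(z)\}.$$

If $z\in\Omega$, put $H=\mathbb S$. If $z\in\partial\Omega$, write $\nu=\nu(z)$ and put $H=\{x\in \mathbb S\mid\nu\cdot x\ge0\}$. We need a kernel $K$ in $R^d$ with the following properties.

(A) $|\partial K|\le C(1-c^2)$ on $\mathbb S\times \mathbb S$.

(B) $\partial K\le0$ on $(H'\times H')\setminus G_0$, for some neighborhood $H'$ of $H$ in $\mathbb S$ and some compact $G_0\subset G$.

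(C) The flux $\Phi(K)=\int_HK(x,x)\cdot x\,d\mathcal H^{d-1}$ is positive.

LEMMA 6. *If $z\in\Omega$ is locked, there is a kernel satisfying* (A), (B) *and* (C).

*Proof.* Since $z$ is locked, $G$ contains every pair $(x,-x)$. Hence it contains the set where $\zeta=(1-c)/2$ is at least $1-\varepsilon$, for some $\varepsilon>0$. From (5.2),

$$L\zeta^j=(j+a+1)(j+b)\zeta^j-j\big(j+\tfrac{d-1}2\big)\zeta^{j-1}.$$

Define $\beta_0=1$ and

$$\beta_{j+1}=\beta_j\frac{(j+a+1)(j+b)}{(j+1)(j+\frac{d+1}2)},\qquad\phi=-\frac12+\sum_{j=0}^M\beta_j\zeta^j.$$

The sum defining $L\phi$ telescopes, leaving

$$L\phi=(M+a+1)(M+b)\beta_M\zeta^M-\tfrac12(a+1)b.$$

Since $\beta_{j+1}/\beta_j\to1$, this is negative on $0\le\zeta\le1-\varepsilon$ when $M$ is large. Also $\phi=1/2$ at $c=1$. Thus $K_\phi$ has all three properties.

At a boundary point the kernel must vanish on the tangent hyperplane. We obtain it by a separation argument.

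LEMMA 7. *If $z\in\partial\Omega$ is locked, there is a kernel satisfying* (A), (B) *and* (C) *in which each $v_i$ is $\nu\cdot x$ times a function smooth on $R^d\setminus\{0\}$.*

*Proof.* Let $\mathcal X$ be the vector space of kernels of this form such that, on $\mathbb S\times \mathbb S$, $K$ vanishes near the pairs $(x,-x)$ and $\partial K=O(|x-y|^2)$. All of them satisfy (A).

Blow up the diagonal of $\mathbb S\times \mathbb S$ by adjoining the limiting directions of $y-x$. For $K\in\mathcal X$, the quotient $\tilde K=\partial K/|x-y|^2$ extends continuously to the resulting compact space. Let $Z$ be the part of that space lying over $(H\times H)\setminus G$. It is enough to find $K\in\mathcal X$ with $\tilde K<0$ on $Z$ and $\Phi(K)>0$, since (B) then follows by compactness.

Suppose there is none. The image of $\mathcal X$ in $C(Z)\times R$ can then be separated from an open convex cone. This gives a measure $\mu\ge0$ on $Z$ and a number $\mu_0\ge0$, not both zero, with

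$$\int_Z\tilde K\,d\mu=\mu_0\Phi(K)\quad\text{for all }K\in\mathcal X.\tag{5.3}$$

We first show that $\mu$ is carried by the part of $Z$ over the diagonal. Any antipodal pair in $H\times H$ has $\nu\cdot x=0$, and so belongs to $G$ because $z$ is locked. We therefore need only consider the set $\mathcal O\subset R^d\times R^d$ of linearly independent pairs. Define a measure $T$ on $\mathcal O$ by

$$\langle T,\psi\rangle=\int_Z\frac1{|x-y|^2}\int_0^\infty\!\!\int_0^\infty\psi(rx,sy)\,r^as^{b-1}\,dr\,ds\,d\mu .$$

It is supported where $\nu\cdot x\ge0$ and $\nu\cdot y\ge0$. It vanishes where $(\hat x,\hat y)\in G$, and it satisfies $x\cdot\nabla_xT=-bT$.

Let $f(x)g(y)$ be a test function on $\mathcal O$, and put

$$v(x)=(\nu\cdot x)\int_0^\infty f(rx)r^a\,dr,\qquad w(y)=\int_0^\infty g(sy)s^{b-2}\,ds.$$

With $e_i$ the coordinate vectors, the kernel $v(x)(\partial_jw(y)\,e_i-\partial_iw(y)\,e_j)$ belongs to $\mathcal X$ and has zero flux. Substituting it in (5.3), we find

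$$(\nu\cdot x)\,(\partial_{x_i}\partial_{y_j}-\partial_{x_j}\partial_{y_i})T=0\quad\text{on }\mathcal O.\tag{5.4}$$

Apart from the first factor, this is John's ultrahyperbolic system [6].

Work for the moment in $\mathcal O_+=\mathcal O\cap\{\nu\cdot x>0\}$, and put $\mathcal D=x\cdot\nabla_y$. Multiplying the system by $x_j$ and summing over $j$ gives

$$\mathcal D\,\partial_{x_i}T+b\,\partial_{y_i}T=0.$$

On distributions in $\mathcal O_+$ supported in $\{\nu\cdot y\ge0\}$, the Riemann–Liouville powers

$$\mathcal D^sT(x,y)=\int T(x,y-\lambda x)\,\frac{\lambda_+^{-s-1}}{\Gamma(-s)}\,d\lambda$$

form a group. Indeed, they are one-sided convolutions in the coordinate $\nu\cdot y/\nu\cdot x$. They commute with $\partial_{y_i}$, and $\partial_{x_i}\mathcal D^s=\mathcal D^s\partial_{x_i}+s\mathcal D^{s-1}\partial_{y_i}$. Hence $\varphi=\mathcal D^bT$ satisfies

$$\partial_{x_i}\varphi=\mathcal D^{b-1}(\mathcal D\,\partial_{x_i}T+b\,\partial_{y_i}T)=0.$$

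Since $d\ge3$, the section of $\mathcal O_+$ at each fixed $y\neq 0$ is connected. So if $\varphi$ vanishes near one point of a section, it vanishes near every point of it.

Now $\varphi$ vanishes where $\nu\cdot y<0$. If $\nu\cdot y\ge0$, there is $n\in N(z)$ with $n\cdot y<0$, because $y$ is not an escape direction. As $n\ne-\nu$, we can choose $x$ with $(x,y)\in\mathcal O_+$ and $n\cdot x>0$. The half-line $\{(x,y-\lambda x)\mid\lambda\ge0\}$ and all nearby half-lines then lie over $G$. So $\varphi$ vanishes near $(x,y)$. Therefore $\varphi=0$, and $T=\mathcal D^{-b}\varphi=0$ in $\mathcal O_+$.

We now have $(\nu\cdot x)T=0$ on all of $\mathcal O$, whence $(\nu\cdot x)\partial_{x_i}T=-\nu_iT$. Equation (5.4) becomes $(\nu_i\partial_{y_j}-\nu_j\partial_{y_i})T=0$. Multiplying by $\nu_ix_j$ and summing gives $\mathcal DT=0$. But if $\nu\cdot x=0$, then $(x,y-\lambda x)$ lies over $G$ for large $\lambda$. Thus $T=0$, and $\mu$ lies over the diagonal.

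To contradict (5.3), it remains to find $K\in\mathcal X$ with $\Phi(K)>0$ and with $\tilde K<0$ over the diagonal of $H$. For fields $E$ homogeneous of degree $-b$ in $y$, put

$$\Pi E=E-\frac ya\operatorname{div}_yE.$$

Then $\operatorname{div}_y\Pi E=0$. Replacing $K$ by $\Pi(\chi K)$ makes it vanish near the antipodal pairs without changing it near the diagonal. Here $\chi$ is a suitable finite sum of products of cut-off functions of $\hat x$ and $\hat y$. So only the behavior near the diagonal matters. Put $t=\hat y-c\hat x$, so that $|t|^2=1-c^2$. The estimates below are on $\mathbb S\times \mathbb S$, as $y\to x$.

Let $E=|y|^{-b}\big(-|t|^2\nu+\frac2d(\nu\cdot t)t\big)$. The first-order terms in $\operatorname{div}_yE$ cancel, so $\Pi E=E+O(|t|^2)y$. The kernel

$$K^{(1)}=(\nu\cdot x)|x|^{-a-1}\Pi E$$

is $O(|t|^2)$. So is $\partial K^{(1)}=(\operatorname{div}_x+\operatorname{div}_y)K^{(1)}$, since this operator is tangent to the diagonal. Where $\nu\cdot x=0$,

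$$\partial K^{(1)}=\nu\cdot\Pi E\le-(1-2/d)|t|^2+O(|t|^3).$$

Next let $K^{(2)}=(\nu\cdot\hat x)K_{1-c}$. By (5.2),

$$\partial K^{(2)}=-(d+1)(\nu\cdot x)|t|^2+O(|t|^3).$$

Both kernels have zero flux. For large $M$, the quotient $\tilde K$ belonging to $K^{(1)}+MK^{(2)}$ is negative over the whole diagonal of $H$.

Finally put $\omega=(\nu\cdot\hat x)^2$ and $k=|x|\nabla\omega$. Then $k\perp x$, and $k$ is divisible by $\nu\cdot x$. The field

$$K'=|x|^{-a}|y|^{-b}(k\cdot\hat y)\big(a\hat x+(b+1)c\hat y\big)$$

is a kernel with zero flux. With $K_1$ denoting $K_\phi$ for $\phi=1$, we compute

$$\partial(\omega K_1)=b\,k\cdot t+O(|t|^2),\qquad\partial K'=-d\,k\cdot t+O(|t|^2).$$

Thus $K^{(3)}=\omega K_1+(b/d)K'$ has $\partial K^{(3)}=O(|t|^2)$ and positive flux. For small $\varepsilon>0$, substituting $K^{(1)}+MK^{(2)}+\varepsilon K^{(3)}$, cut off as above, in (5.3) forces $\mu=0$ and $\mu_0=0$. This is the desired contradiction.

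**6. The gap at a locked point.** The kernel just constructed will supply the negative integral in (4.1). Its positive part on $G_0$ has to be cancelled. This is done by fields concentrated along rays which graze the boundary.

THEOREM 3. *Suppose $\partial\Omega$ is of class $C^2$, $\bar\Omega$ contains a locked point, and $1/p-1/q>1/(d-1)$. Then $\inf(\mathrm P)>\sup(\mathrm P^*)$ for some $m$, some real-analytic $W$ of class $(p,q)$ with positive definite Hessian, and some quadratic polynomial $u_0$.*

*Proof.* Take the locked point as origin, and let $K=\sum v_i\tau_i$ be given by Lemma 6 or Lemma 7. We construct a system satisfying (4.1). Call a function of $(x,y)$ *harmless* if its absolute value is at most $\ell(x)+\ell(y)$ for some $\ell\in L^1(\Omega)$.

*Choice of the rays.* Each point $y_0$ of a shadow determines a direction $e=\hat y_0$ and a normal $n\perp e$. Denote projections on $e^\perp$ by primes, and let $c'$ be the cosine of the angle between $x'$ and $y'$. If $x,y\in\mathbb S$ lie in a two-dimensional subspace $\Lambda$, and $x',y'\neq0$, then

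$$1-c'^2\ge|x\wedge y\wedge e|^2=(1-c^2)\operatorname{dist}(e,\Lambda)^2.\tag{6.1}$$

Let $(x,y)\in G_0$, and let $\Lambda$ contain $x$ and $y$. Some shadow point has $n\cdot x>0>n\cdot y$. Nearby points of that shadow cannot all lie in $\Lambda$, for then $n^\perp\subset\Lambda$, which would force $\Lambda=n^\perp$ and $n\cdot x=0$. So we may also arrange that $e\notin\Lambda$.

The triples $(x,y,\Lambda)$ form a compact set. Hence there are finitely many pairs $(e_j,n_j)$, and a $\gamma>0$, such that each triple satisfies

$$n_j\cdot x\ge2\gamma,\qquad n_j\cdot y\le-2\gamma,\qquad\operatorname{dist}(e_j,\Lambda)\ge\gamma$$

for some $j$. From (A), (B) and (6.1) we obtain

$$\partial K(x,y)\le\sum_j\rho_j(x)\,g_j(y')\,(1-c_j'^2)\qquad(\hat x,\hat y\in H').\tag{6.2}$$

In the $j$th term the projections are on $e_j^\perp$. The function $\rho_j\ge0$ is smooth off the origin, homogeneous of degree $-a-1$, and supported in $\{n_j\cdot x\ge\gamma|x|\}$. The function $g_j(y')$ equals $|y'|^{-b}$ where $n_j\cdot y'\le-\gamma|y'|$, and is zero elsewhere.

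Choose a contact point $s_je_j$ on each ray. Then choose $\delta_0<\min s_j$ so small that points of $\Omega$ within $\delta_0$ of the origin have directions in $H'$, and so that

$$s_je_j+y'\notin\Omega\quad\text{whenever } y'\perp e_j,\ n_j\cdot y'\le-\gamma|y'|,\ |y'|\le\delta_0.\tag{6.3}$$

This is possible because $n_j$ is the inner normal at $s_je_j$.

*The fields at the origin.* Let $\eta_0\ge0$ be smooth, equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. Put $\eta(x)=\eta_0(|x|/\delta)$, where $\delta<\delta_0$ will be taken small.

If $0\in\Omega$, take the pairs $(\eta v_i,\tau_i)$. If $0\in\partial\Omega$, do the same after replacing the factor $\nu\cdot x$ in $v_i$ by the distance from $x$ to $\partial\Omega$. That distance is $\nu\cdot x+O(|x|^2)$, and its gradient is $\nu+O(|x|)$. By (5.1) these pairs form a system; the $\tau_i$ have no source at the origin because $b<d-1$. Its coupling is

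$$\kappa_0=\eta(x)\,\partial K(x,y)+\nabla\eta(x)\cdot K(x,y)+O\big(1_{\{|x|\le\delta\}}|x|^{-a}|y|^{-b}\big),$$

where the constant in the last term does not depend on $\delta$. The last two terms are harmless, since $|x|^{-a}|y|^{-b}\le|x|^{1-d}+|y|^{1-d}$. So is the first on the set $|y|\ge\delta_0$.

We have $\partial K(x,x)=0$, and $K(x,x)$ is homogeneous of degree $1-d$. It follows that

$$\int_\Omega\kappa_0(x,x)\,dx\to-\Phi(K)<0\quad\text{as }\delta\to0.\tag{6.4}$$

Put $R_j=\eta\rho_j1_\Omega$. By (6.2),

$$\kappa_0\le1_{\{|y|<\delta_0\}}\sum_jR_j(x)\,g_j(y')\,(1-c_j'^2)+\text{harmless terms}.\tag{6.5}$$

*The fields along one ray.* Fix $j$. Drop it from the notation, except in $s_j$, and write $x=se+x'$. Let $s_*e\in\Omega$ be the shadow point which defines the ray, so that $s_*>s_j$. Choose a smooth $\beta(s)\ge0$ with integral 1, supported in a short interval about $s_*$ on which $s>s_j$ and $se\in\Omega$. Define

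$$f(x')=\int R(se+x')\,ds,\qquad u(x)=\int_{-\infty}^s\big(\beta(r)f(x')-R(re+x')\big)\,dr.$$

On the support of $R$ we have $|s|\le|x'|/\gamma$. If $0\in\partial\Omega$, condition (ii) of § 3 shows that $\Omega$ is given near the origin by $s>\psi(x')$, with $\psi$ of class $C^1$. In either case $u$ is locally Lipschitz off the axis, and

$$0\le f\le C|x'|^{-a},\qquad|u|\le C|x'|^{-a},\qquad|\nabla u|\le C|x'|^{-a-1}.$$

Moreover $u$ vanishes unless $n\cdot x'\ge\gamma|x'|$ and $|x'|\le\delta$. It also vanishes for $s$ beyond the support of $\beta$.

The inner normal is $n$ at every contact point of the ray. So, for small $\delta$, the part of this wedge which runs along the segment lies in $\Omega$. Near the origin $u$ vanishes outside $\Omega$ by construction. Cutting off near the axis and using (5.1), we conclude that $u\in W_0^{1,p}(\Omega)$.

Put

$$\sigma(y)=g(y')\,1_{\{|y'|<\delta_0\}}\,1_{\{y\cdot e<s_j\}}\,e.$$

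This field belongs to $L^{q'}(\Omega)$. Its divergence is supported in the set described in (6.3), which misses $\Omega$. This is where the obstacle is used.

Write $1-c'^2=\sum_\iota A_\iota(x')B_\iota(y')$, a finite sum in which the factors are polynomials in $x'/|x'|$ and $y'/|y'|$. The pairs $(A_\iota u,B_\iota\sigma)$ form a system, with coupling

$$\big(\beta(s)f(x')-R(x)\big)\,g(y')\,(1-c'^2)\,1_{\{|y'|<\delta_0,\ y\cdot e<s_j\}}.\tag{6.6}$$

It vanishes when $x=y$. Its negative part cancels the $j$th term of (6.5).

To remove the positive part, take the kernel $K_1=\sum w_\iota\pi_\iota$, with $\phi=1$, in the $(d-1)$-dimensional space $e^\perp$. By (5.2),

$$\partial K_1=ab\,|x'|^{-a}|y'|^{-b}(1-c'^2).$$

The divergence of $\pi_\iota$ in $e^\perp$ is a homogeneous distribution of non-integer degree supported at the origin, so it is zero. For small $\delta$, the pairs

$$\Big(-M\beta(s)\,\eta_0\big(\tfrac{|x'|}{2\delta}\big)\,w_\iota(x'),\quad 1_{\{y\cdot e<s_j\}}\pi_\iota(y')\Big)$$

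therefore form a system. Its coupling is

$$-M\beta(s)\,\eta_0\big(\tfrac{|x'|}{2\delta}\big)\,1_{\{y\cdot e<s_j\}}\,\partial K_1(x',y')+O(|y'|^{-b}).$$

The last term is harmless. For large $M$, the first cancels the positive part of (6.6). This coupling also vanishes when $x=y$, because $\beta(s)=0$ for $s<s_j$.

*Conclusion.* Fix $\delta$ so small that all the preceding requirements hold and the integral in (6.4) is negative. Join all the systems constructed. The total coupling is bounded above by a harmless function, and on the diagonal it equals $\kappa_0(x,x)$. Thus (4.1) holds, and Lemma 5 completes the proof.

**7. Characterization of the domains.** The two halves of the argument can now be put together.

THEOREM 4. *Let $\Omega\subset R^d$, $d\ge3$, be a bounded domain with real-analytic boundary, and let $1<p\le q<\infty$. The following are equivalent.*

(a) *For every $m$, every $W$ of class $(p,q)$ and every smooth $u_0$, one has $\inf(\mathrm P)=\sup(\mathrm P^*)$.*

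(b) *For every such choice, the minimum of $I$ over $u_0+W_0^{1,p}$ equals its infimum over $u_0+C_c^\infty$.*

(c) *Either $1/p-1/q\le1/(d-1)$, or $\bar\Omega$ is star-shaped.*

*When* (c) *fails,* (a) *and* (b) *fail for a real-analytic $W$ with positive definite Hessian and a quadratic polynomial $u_0$.*

*Proof.* Lemma 1 shows that (a) and (b) are equivalent, and Theorem 1 shows that (c) implies (a). If (c) fails, Theorem 2 provides a locked point, and Theorem 3 applies.

COROLLARY. *A bounded domain in $R^d$, $d\ge3$, with real-analytic boundary has star-shaped closure if and only if* (P) *and* (P\*) *have equal extrema for all smooth boundary values, all $m$, and all integrands of every class $(p,q)$.*

*Proof.* Since $d\ge3$, there are exponents violating (1.2).

EXAMPLE. Let $\Omega=\{1<|x|<2\}$ and $|z|=2$. The shadow normals at $z$ are the unit vectors $n$ with $n\cdot z=1$. They span $R^d$, and their average is $z/4$, which is opposite to $\nu(z)$. So $z$ is locked, and the shell carries a duality gap for every pair $(p,q)$ outside (1.2). No interior point $z$ is locked, since $h=z$ is an escape direction there. Lemma 7 is thus needed even in this simplest case.

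The integrand in Theorem 4 depends on $\Omega$, $p$ and $q$, and the proof gives no bound on the number of components $m$. Analyticity of the boundary enters only in Theorems 1 and 2. We have not decided whether every $C^\infty$ domain whose closure is not star-shaped has a locked point. By Theorem 3, any such domain which does have one carries a gap whenever (1.2) fails.

REFERENCES

1. G. Beer, *The index of convexity and the visibility function*, Pacific J. Math. **44** (1973), 59–67.

2. P. Bousquet, *Non occurrence of the Lavrentiev gap for multidimensional autonomous problems*, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) **24** (2023).

3. L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996), 497–540.

4. I. Ekeland and R. Temam, *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

5. L. Esposito, F. Leonetti and G. Mingione, *Sharp regularity for functionals with (p,q) growth*, J. Differential Equations **204** (2004), 5–55.

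6. F. John, *The ultrahyperbolic differential equation with four independent variables*, Duke Math. J. **4** (1938), 300–322.

7. L. Koch, M. Ruf and M. Schäffner, *On the Lavrentiev gap for convex, vectorial integral functionals*, arXiv:2305.19934.

8. M. Lavrentieff, *Sur quelques problèmes du calcul des variations*, Ann. Mat. Pura Appl. **4** (1927), 7–28.

9. C. Mooney and O. Savin, *Some singular minimizers in low dimensions in the calculus of variations*, Arch. Ration. Mech. Anal. **221** (2016), 1–22.

10. R. T. Rockafellar, *Duality and stability in extremum problems involving convex functions*, Pacific J. Math. **21** (1967), 167–187.

11. ———, *Integrals which are convex functionals*, Pacific J. Math. **24** (1968), 525–539.

12. V. Šverák and X. Yan, *Non-Lipschitz minimizers of smooth uniformly convex functionals*, Proc. Natl. Acad. Sci. USA **99** (2002), 15269–15276.

13. Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*, Lecture Notes in Math. **1834**, Springer, Berlin, 2004.

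14. V. V. Zhikov, *On Lavrentiev's phenomenon*, Russian J. Math. Phys. **3** (1995), 249–269.
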